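\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{{\sf D}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cK}{{\cal K}}
\begin{document}

\title{A Short Proof of Asymptotic Efficiency\\ in Estimation of a Quantum Shift Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Quantum estimation theory \cite{hel76}, \cite{hol80} asks how accurately a
parameter of a state can be recovered by a measurement. For the shift
parameter of a pure state $S$, the best covariant measurement was found by
Holevo \cite{hol83}, who later studied it for $n$ independent copies of the
state \cite{hol03}. The main asymptotic result of that study, its Theorem 3,
says that the variance $\D_n^*$ of this measurement reaches the bound of the
uncertainty relation in the limit:
\begin{equation}
\lim_{n\to\infty}n\D_n^*=\frac{1}{4\D_S(A)}.  \label{main}
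\end{equation}
Here $\D_S(A)$ is the variance of the generator $A$ of the shifts.

The number $4\D_n^*$ is the Fisher information of a sum of $n$ independent
random variables distributed as $A$. Thus (\ref{main}) is the central limit
theorem for Fisher information, a connection which \cite{hol03} attributes to
Harremo\"es, and it is obtained there by quoting Johnson and Barron
\cite{jb}. The proofs known to us are of three kinds.

1) Johnson and Barron \cite{jb} compare the scores of the sums of $n$ and
$2n$ terms by projection inequalities in $L^2$. They also need Poincar\'e
inequalities for the truncated sums and an estimate for the tails of the
Fisher integral, both uniform in $n$.

2) Bobkov, Chistyakov and G\"otze \cite{bcg1}, \cite{bcg2} treat a central
interval by Fourier analysis, using local limit theorems for the densities
and for their derivatives. They control the tails through second derivatives
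and moment bounds. A compact version is given in Secs. 4--6 of \cite{bcg2}.
These authors already dispense with the weak differentiability assumed in
\cite{hol03}.

3) Ye and Yao \cite{yy} use the heat flow and a second order Fisher
functional. Their theorem is conditional and multidimensional, but requires
log-concavity.

We give a proof of (\ref{main}) which needs neither tail estimates nor
convergence of derivatives. The idea is that the density $p_n$ of the
normalized sum eventually lies above a fixed truncation $g$ of the Gaussian
density. Then $r=p_n-g$ is nonnegative and has small mass, and
\[
p_n*p_n=g*g+g*r+p_n*r.
\]
The information of the first term is at most the Gaussian value. The
information of the other two terms is bounded by a constant times the
{\it mass} of $r$, however rough $r$ may be. The only probabilistic result we
quote is the classical central limit theorem, with convergence in
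distribution.

The ingredients are old. Lemma 1 below collects convexity of Fisher
information and Stam's inequality \cite{stam}, \cite{bla}, and we prove it by
the method of Carlen \cite{car}. That bounded information turns weak
convergence into convergence of densities is also known (Sec. 3 of
\cite{bcg1}), and lower bounds for $p_n$ on compact intervals are used in
\cite{jb} to obtain the Poincar\'e inequalities. Splitting a density before
expanding its convolution powers is a classical device in local limit
theorems \cite{pro}; a different splitting serves in Sec. 7 of \cite{bcg2} to
show that the information is bounded. What appears to be new is that
splitting off a Gaussian minorant gives the exact limit.

Sec. 2 recalls the estimation problem. Sec. 3 contains Lemma 1 and a short
proof of the other theorem of \cite{hol03}, which describes the optimal
estimate as a compression of the sample mean. Relation (\ref{main}) is proved
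in Sec. 4; that proof uses only the definitions and Lemma 1 from the earlier
sections. In Sec. 5 the same splitting is applied to the example of
\cite{hol03} with infinite variance. Theorems are numbered as in
\cite{hol03}.

\section{Covariant Estimates}

Let $A$ be a selfadjoint operator with absolutely continuous spectrum in a
separable Hilbert space $\cH$. We realize it as multiplication by $\lambda$
in a direct integral $\cH=\int^{\oplus}\cH(\lambda)d\lambda$. Given a pure
state $S=|\psi\rangle\langle\psi|$, one has to estimate $\theta\in\R$ in the
family $S_\theta=e^{-i\theta A}Se^{i\theta A}$. An estimate is a probability
operator valued measure $M$ on $\R$. It is {\it covariant} if
$e^{ixA}M(B)e^{-ixA}=M(B-x)$ for all $x$ and all Borel sets $B$.

For an integrable function $f\geq0$, not necessarily of mass one, put
\[
J(f)=\int\Big(\frac{d}{d\lambda}\sqrt{f(\lambda)}\Big)^2d\lambda
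\]
if $\sqrt f$ belongs to the Sobolev space $H^1=H^1(\R)$, and $J(f)=\infty$
otherwise. Elements of $H^1$ are always taken continuous. For the density of
a random variable, $4J$ is the Fisher information. It is unchanged by
translation, and is divided by $b^2$ when the variable is multiplied by $b$.

Let $p(\lambda)=\|\psi(\lambda)\|^2$ be the density of $A$ in the state $S$.
Put $h(\lambda)=\psi(\lambda)/\|\psi(\lambda)\|$, with $h=0$ where $p=0$. The
{\it optimal covariant estimate} is defined by the kernel
\begin{equation}
M_*(dx)=\Big[e^{ix(\lambda'-\lambda)}\,|h(\lambda)\rangle\langle
h(\lambda')|\Big]\frac{dx}{2\pi}.  \label{kernel}
\end{equation}
Its total mass is the projection $P_*$ onto the subspace $\cH_*$ of vectors
$c(\lambda)h(\lambda)$ with scalar $c$. All the states $S_\theta$ are
supported by $\cH_*$, so it does not matter how $M_*$ is completed on
$\cH_*^\perp$. In the state $S_\theta$ the outcome of $M_*$ has the density
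$\frac1{2\pi}|\int e^{i\lambda(x-\theta)}\sqrt{p(\lambda)}\,d\lambda|^2$.
This is symmetric about $\theta$, and by Plancherel's theorem its variance is
$J(p)$.

The next result justifies the word ``optimal''. It is not used later, and we
recall the argument only for completeness.

\medskip
{\bf Theorem 1} \cite{hol83}. {\it Every covariant estimate has variance
$\D_S(M)\geq J(p)$.}

\medskip
{\it Proof.} By covariance, the contraction $U_y=\int e^{iyx}M(dx)$ satisfies
$e^{ixA}U_y=U_ye^{ix(A+y)}$. Hence it acts fibrewise, by contractions from
$\cH(\lambda)$ to $\cH(\lambda+y)$. With $u=\sqrt p$ we get
\[
1-\tfrac12y^2\D_S(M)\leq|\langle\psi|U_y\psi\rangle|\leq\int
u(\lambda+y)u(\lambda)d\lambda=1-\tfrac12\|u(\cdot+y)-u\|_2^2,
\]
where the first inequality comes from $\cos t\geq1-t^2/2$. So the difference
quotients of $u$ have squared $L^2$ norm at most $\D_S(M)$. $\Box$

\section{Multiple Observations}

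For $n$ observations the state vector is $\psi^{\otimes n}$, and the
generator $A^{(n)}$ is the sum of $n$ copies of $A$ acting in the separate
factors. Its density is the convolution power $p^{*n}$. The optimal estimate
$M_*^{(n)}$ therefore has the variance
\[
\D_n^*=J(p^{*n}),
\]
which is denoted $\D^*_{S^{(n)}}$ in \cite{hol03}.

For a Hilbert space $\cK$, let $H^1(\cK)$ consist of the locally absolutely
continuous $\Phi:\R\to\cK$ with $\Phi$ and $\Phi'$ square integrable. When
$\cK=L^2(dy)$, these are the square integrable functions $\Phi(\lambda,y)$
with square integrable weak derivative in $\lambda$. By the triangle
inequality, $\Phi\in H^1(\cK)$ implies
\begin{equation}
\|\Phi(\cdot)\|\in H^1,\qquad
\Big|\frac{d}{d\lambda}\|\Phi(\lambda)\|\Big|\leq\|\Phi'(\lambda)\|
\quad\mbox{a.e.}  \label{norm}
\end{equation}
In $\R^n$ we use the coordinates $\lambda=\sum_j\lambda_j$ and
$y_j=\lambda_j-\lambda/n$, $j<n$, which preserve Lebesgue measure. A function
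in $L^2(\R^n)$ then becomes a function of $\lambda$ with values in
$\cK_n=L^2(\R^{n-1})$, and
\begin{equation}
\frac{d}{d\lambda}=\frac1n\sum_{j=1}^n\frac{\partial}{\partial\lambda_j}.
\label{der}
\end{equation}

{\bf Lemma 1.} {\it Let $f,g\geq0$ be integrable and $J(f)<\infty$. Then}
\begin{align}
J(f+g)&\leq J(f)+J(g),  \label{add}\\
J(f*g)&\leq J(f)\textstyle\int g,  \label{mass}\\
J(f^{*n})&\leq J(f)/n\qquad\mbox{\it if }\textstyle\int f\leq1.  \label{stam}
\end{align}

{\it Proof.} Put $u=\sqrt f$. In each case we square and integrate
(\ref{norm}) for a suitable $\Phi$. For (\ref{add}) we may assume
$J(g)<\infty$ and take $\Phi=(u,\sqrt g)$. For (\ref{mass}) take
$\Phi(\lambda,y)=u(\lambda-y)\sqrt{g(y)}$, so that $\|\Phi\|^2=f*g$ and
$\|\Phi'\|^2=(u')^2*g$. For (\ref{stam}) take
$\Phi=u(\lambda_1)\cdots u(\lambda_n)$, so that $\|\Phi\|^2=f^{*n}$. The $n$
terms of $\Phi'$ given by (\ref{der}) are orthogonal in $L^2(\R^n)$, because
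$\int uu'=0$, and each has squared norm at most $J(f)/n^2$. $\Box$

\medskip
Differentiating the norm also gives the structure of $M_*^{(n)}$. As in the
corresponding part of \cite{hol03}, let $\cH=L^2(\R)$ and
$\psi=e^{i\alpha}\sqrt p$, where $p>0$ a.e., so that $h=e^{i\alpha}$ is a
phase. Put $Q=i\,d/d\lambda$ and $Q_*=e^{i\alpha}Qe^{-i\alpha}$. The sample
mean is the selfadjoint operator
\[
\bar Q=\frac1n\,(Q_*\otimes I\otimes\dots\otimes I+\dots+
I\otimes\dots\otimes I\otimes Q_*).
\]

{\bf Theorem 2.} {\it Let $n\geq2$. In the subspace $\cH_*^{(n)}$, the
estimate $M_*^{(n)}$ is the spectral measure of a selfadjoint operator
$Q_*^{(n)}$, and
\begin{equation}
Q_*^{(n)}=P_*^{(n)}\bar QP_*^{(n)}  \label{comp}
\end{equation}
on every vector of $\cH_*^{(n)}$ on which the right side is defined. If
$J(p)<\infty$, these vectors form a core for $Q_*^{(n)}$.}

\medskip
The identity thus needs no differentiability of $p$. The condition for the
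core follows from the weak differentiability used in \cite{hol03}. Indeed,
tested on $C_c^\infty$, that property gives $p'=sp$ in the sense of
distributions, with $s\in L^2(p)$. Then $((\sqrt{p+\eta})')^2\leq s^2p/4$ for
$\eta>0$, and letting $\eta\to0$ shows that $J(p)<\infty$.

\medskip
{\it Proof.} Multiplication by $\exp(-i\sum_j\alpha(\lambda_j))$ reduces the
problem to $\alpha=0$. Then, by (\ref{der}), $\bar Q=i\,d/d\lambda$ with
domain $H^1(\cK_n)$, and the normalized fibres $h(\lambda)\in\cK_n$ of
$\psi^{\otimes n}$ are nonnegative functions. The map $Wc=ch$ is an isometry
of $L^2(\R)$ onto $\cH_*^{(n)}$, with $W^*\Phi=\langle h|\Phi\rangle$.
Formula (\ref{kernel}) says that $M_*^{(n)}=WEW^*$, where $E$ is the spectral
measure of $Q$. So $Q_*^{(n)}=WQW^*$, and (\ref{comp}) means that
\begin{equation}
c\in H^1,\quad c'=\langle h|\Phi'\rangle\qquad\mbox{whenever }\
\Phi=ch\in H^1(\cK_n).  \label{chain}
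\end{equation}
Since $h\geq0$ and $H^1(\cK_n)$ is stable under taking real, imaginary and
positive parts, it suffices to consider $c\geq0$. Then $c=\|\Phi\|$, and
(\ref{chain}) is the formula for the derivative of the norm of a real vector.
(At almost every zero of $c$, both $c'$ and $\Phi'$ vanish.)

If $J(p)<\infty$, then $\psi^{\otimes n}\in H^1(\cK_n)$. Also $p$ is bounded
and positive a.e., so $p^{*n}$ is continuous and positive everywhere. Hence
$h=\psi^{\otimes n}/\sqrt{p^{*n}}$ is locally in $H^1(\cK_n)$, and $Wc$ lies
in the domain of $\bar Q$ for every $c$ in the core $C_c^\infty(\R)$ of $Q$.
$\Box$

\medskip
For differentiable $h$, (\ref{chain}) just says that a real unit vector is
orthogonal to its derivative. This is the cancellation which appears in
\cite{hol03} as an identity for logarithmic derivatives.

\section{The Limit Theorem}

The regularity assumption of \cite{hol03} is

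\medskip
(A) {\it The variance $\D_S(A)$ of the density $p$ is finite.}

\medskip
The functional $J$ is not continuous under uniform convergence, even on sets
where it is bounded. The following inequality takes the place of continuity.

\medskip
{\bf Lemma 2.} {\it Let $q$ be a probability density, let $0\leq g\leq q$,
and put $\varepsilon=1-\int g$. If $J(q)$ and $J(g)$ are finite, then}
\begin{equation}
J(q*q)\leq J(g*g)+\varepsilon\,\big(J(g)+J(q)\big).  \label{split}
\end{equation}

{\it Proof.} The function $r=q-g$ is nonnegative and has mass $\varepsilon$.
Apply (\ref{add}) and (\ref{mass}) to $q*q=g*g+g*r+q*r$. $\Box$

\medskip
{\bf Theorem 3.} {\it Assume {\rm (A)}, and let $\D_m^*$ be finite for some
$m$. Then}
\[
\lim_{n\to\infty}n\D_n^*=\frac1{4\D_S(A)}.
\]

{\it Proof.} After translation and scaling, $p$ has mean $0$ and variance
$1$. Let $p_n(\lambda)=\sqrt n\,p^{*n}(\sqrt n\lambda)$, let $p_0$ be the
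standard normal density, and write $u_n=\sqrt{p_n}$. Then
\[
J(p_n)=n\D_n^*,\qquad J(p_n*p_n)=n\D_{2n}^*,\qquad J(p_0)=\tfrac14.
\]

The sequence $\D_n^*$ is nonincreasing by (\ref{mass}), and
$\D_{km}^*\leq\D_m^*/k$ by (\ref{stam}). Hence $J(p_n)\leq C:=2m\D_m^*$ for
$n\geq m$. For these $n$, integration by parts and the Cauchy--Schwarz
inequality give the uncertainty relation
\[
1=\int u_n^2=-2\int\lambda u_nu_n'\leq2\sqrt{J(p_n)},
\]
that is, $n\D_n^*\geq\frac14$.

Again by Cauchy--Schwarz, for $n\geq m$,
\[
u_n(\lambda)^2\leq2\int|u_nu_n'|\leq2\sqrt C,\qquad
|u_n(\lambda)-u_n(\mu)|\leq\sqrt{C|\lambda-\mu|}.
\]
By the Arzel\`a--Ascoli theorem, every subsequence of $(u_n)$ has a further
subsequence converging locally uniformly. The central limit theorem
identifies the square of the limit as $p_0$. Thus $u_n\to u_0$ uniformly on
compact sets.

Now fix $\delta>0$ and put
\[
g=(u_0-\delta)_+^2,\qquad\varepsilon=1-\int g.
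\]
Since $g$ has compact support, $g\leq p_n$ for all large $n$. Moreover
$J(g)=\int_{u_0>\delta}(u_0')^2\leq\frac14$, so $J(g*g)\leq\frac18$ by
(\ref{stam}). Lemma 2 gives, for all large $n$,
\[
2n\D_{2n}^*=2J(p_n*p_n)\leq\tfrac14+2\varepsilon\big(\tfrac14+C\big).
\]
As $\delta\to0$, we have $\varepsilon\to0$ by monotone convergence. Hence
$\limsup2n\D_{2n}^*\leq\frac14$. The odd indices follow from
$\D_{2n+1}^*\leq\D_{2n}^*$. $\Box$

\section{Irregular Case}

Lemma 2 does not involve moments, so it also applies when (A) fails. Consider
the example of \cite{hol03},
$\psi(\lambda)=\sin(a\lambda)/(\lambda\sqrt{\pi a})$ with $a>0$. It is shown
there, by pointwise tail estimates for the densities and their derivatives,
that
\begin{equation}
\lim_{n\to\infty}n^2\D_n^*=a^2/2.  \label{irr}
\end{equation}
We derive this from (\ref{split}).

The density $q_n(\lambda)=np^{*n}(n\lambda)$ has the characteristic function
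$(1-|x|/(2an))_+^n$, which tends to $e^{-|x|/(2a)}$ and is bounded by it. By
Fourier inversion, $q_n$ converges uniformly to the Cauchy density $q_0$ of
scale $1/(2a)$. For this density $J(q_0)=4J(q_0*q_0)=a^2/2$. The numbers
$d_n=J(q_n)=n^2\D_n^*$ are finite, since $\psi\in H^1$. The derivatives of
$\sqrt{q_n}$ converge to that of $\sqrt{q_0}$ as distributions, whence
$\liminf d_n\geq J(q_0)$.

For the upper bound take $g=(\sqrt{q_0}-\delta)_+^2$, with $\delta>0$ so
small that $\varepsilon=1-\int g\leq1/18$. For all large $n$, Lemma 2 and the
monotonicity of $\D_n^*$ give
\[
d_{2n}\leq4J(g*g)+4\varepsilon\big(J(q_0)+d_n\big),\qquad
d_{2n+1}\leq\Big(1+\frac1{2n}\Big)^2d_{2n}.
\]
In particular $\max(d_{2n},d_{2n+1})\leq{\rm const}+d_n/2$, so $(d_n)$ is
bounded by induction. Therefore $L=\limsup d_n$ is finite and satisfies
\[
L\leq4J(g*g)+4\varepsilon\big(J(q_0)+L\big).
\]
Let $\delta\to0$. Since $g\leq q_0$ and $|g'|\leq|q_0'|$, the functions $g*g$
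and $g'*g$ converge pointwise to $q_0*q_0>0$ and to its derivative. By the
proof of (\ref{mass}), the integrand of $J(g*g)$ is bounded by the integrable
function $((\sqrt{q_0})')^2*q_0$. Dominated convergence gives
$J(g*g)\to J(q_0*q_0)$. Thus $L\leq a^2/2$, which proves (\ref{irr}).

\end{document}
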